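# Exponential Convergence of Coordinate Ascent Variational Inference at Every Interaction Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothed analysis of coordinate ascent variational inference (CAVI). Existing exponential convergence guarantees require log-concavity, weak interactions, or a start near a fixed point that is assumed to be stable. We remove these requirements for conditionally conjugate models whose external field carries a small amount of noise. After a polynomial number of sweeps, during which the field follows a slow random walk ending at its true value, CAVI converges to a strict local optimum at an inverse-polynomial exponential rate. This holds with high probability, from any initialisation, and for arbitrarily strong and frustrated interactions. For attractive models the random walk is unnecessary. In general it cannot be omitted: we construct models on which ordinary CAVI is still moving after exponentially many sweeps, for most fields. Applications include Ising and Ginzburg–Landau models at all temperatures, regression with non-log-concave priors, and Gaussian mixtures.

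## 1 Introduction

Mean-field variational inference replaces a target $\pi$ on $\mathcal X^1\times\dots\times\mathcal X^M$ by a product measure $\mu$ that makes $\mathrm{KL}(\mu\|\pi)$ small. The standard algorithm, CAVI, minimises this objective over one factor at a time.

Caprio, Corenflos and Power (2026) prove that CAVI contracts exponentially when a matrix of interaction strengths has spectral radius below one. The global form of this condition forces the fixed point to be unique. The local form permits several fixed points, but presupposes that a stable one has been found. Mixtures, sparse regressions and low-temperature spin systems can have very many fixed points, some of them unstable or nearly degenerate. We ask whether CAVI can find a basin of exponential contraction in such a model, and how long this takes.

Some assumption is needed, since two Ising spins at critical coupling and zero field already converge sublinearly. Following Spielman and Teng (2004), we keep the interactions arbitrary and suppose only that the external field contains noise. Observation noise often supplies this. Otherwise it can be obtained by slightly perturbing the prior.

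**Contributions.** Theorem 1 shows that a simple warm-up brings CAVI into a basin of exponential contraction in polynomial time. Accuracy $\varepsilon$, measured against an exact and strictly locally optimal fixed point, then costs a polynomial times $\log(1/\varepsilon)$ sweeps. Theorem 4 gives the same conclusion for unmodified CAVI in attractive models. Theorem 5 shows that unmodified CAVI has exponential smoothed complexity in general.

The main proof is an energy balance. A random walk in the field does no work on average, so the total descent available to CAVI is bounded. At an unstable or nearly degenerate point, however, each step of the walk triggers a large descent. The algorithm can therefore spend only a small fraction of its time at such points. The noise in the true field makes the end of the walk look like a typical time.

**Related works and comparisons.** Exponential rates are known under bounds on correlation or influence (Bhattacharya, Pati and Yang, 2025; Caprio, Corenflos and Power, 2026) and under strong log-concavity (Arnese and Lacker, 2024; Lavenant and Zanella, 2024; Power, 2026). Koehler (2019) treats ferromagnetic Ising models at all temperatures, with nonnegative fields and the all-plus start, and obtains a polynomial rate towards the global optimum. Theorem 4 allows fields of both signs and any start. It can be read as a quantitative form of generic convergence in monotone systems (Hirsch, 1985).

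In nonconvex optimisation, generic linear tilts make critical points nondegenerate (Drusvyatskiy, Ioffe and Lewis, 2016), and generic starts avoid strict saddles (Lee et al., 2019). These statements carry no rate, and Theorem 5 shows that genericity can hide an exponential cost. Perturbed gradient descent finds approximate second-order stationary points at a cost polynomial in $1/\varepsilon$ (Jin et al., 2017), but such points need not be near any exact stationary point. Computing stationary points to exponential precision is complete for the class CLS in the worst case (Fearnley et al., 2023).

Two earlier ideas are close to ours in spirit. Eldan (2020) uses a budget along a random field to control the covariance of an exact Gibbs measure. Bürgisser and Cucker (2011) use random homotopies in the smoothed analysis of polynomial systems. Our argument needs neither an exact Gibbs measure nor a continuous branch of solutions.

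**Outline.** Section 2 contains the three theorems and a discussion of their assumptions. Section 3 gives applications, and Section 4 describes the limitations. Appendix A gives a zero-temperature version of the argument.

## 2 Coordinate Ascent Variational Inference in a random field

Let $\rho=\otimes_{i=1}^M\rho^i$ be a product probability measure. Let $T_i:\mathcal X^i\to\mathbb R^{d_i}$ be statistics, with $T=(T_1,\dots,T_M)$ and $D=\sum_i d_i$. We consider targets

$$\pi_h(dx)\propto \exp\big(-U(T(x))+h\cdot T(x)\big)\,\rho(dx),\qquad h\in\mathbb R^D,$$

where $U$ is affine in each block when the others are fixed. These are the conditionally conjugate models. Taking the $T_i$ to be indicator vectors gives every positive distribution on a finite product space. For a product measure $\mu$ with mean $m=\mathbb E_\mu T$, the objective is, up to an additive constant,

$$F_h(\mu)=\mathrm{KL}(\mu\|\rho)+U(m)-h\cdot m .$$

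**Preliminaries.** Assume that $A(\theta)=\log\mathbb E_\rho e^{\theta\cdot T}$ is finite everywhere. Write $\rho_\theta\propto e^{\theta\cdot T}\rho$, with mean $a(\theta)=\nabla A(\theta)$ and block-diagonal covariance $C(\theta)=\nabla^2A(\theta)$. Sweep $t$ of sequential CAVI, run at a field $h_t$, produces $\mu_t=\rho_{\theta_t}$ through

$$\theta_t^i=h_t^i-\nabla_iU(m_t^{<i},m_{t-1}^{>i}),\qquad m_t^i=a_i(\theta_t^i),\qquad i=1,\dots,M. \tag{1}$$

Sweep $0$ starts from an arbitrary fixed product measure with finite mean. Neither this initialisation nor $(\rho,U)$ depends on the random field. Ordinary CAVI has $h_t\equiv h$. Random-scan CAVI updates one uniformly chosen block per step.

**Definition (Smooth field).** A random vector $h$ is *$\sigma$-smooth* if the laws of $h$ and $h+v$ are within $|v|/\sigma$ in total variation, for every $v\in\mathbb R^D$.

For example, any random vector plus an independent $\mathcal N(0,\sigma^2I)$ is $\sigma$-smooth. Fix $\sigma,\delta\in(0,1]$. We assume the following, with constants $L,L',B\ge1$.

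- **(A1) Regular tilts.** For all $\theta,\theta'$, we have $C(\theta)\preceq I$ and $C(\theta')\preceq e^{2|\theta-\theta'|}C(\theta)$.
- **(A2) Cross-smoothness.** On the closed convex hull of the range of $T$, we have $\|\nabla_i\nabla_jU\|\le L_{ij}$, where the symmetric matrix $(L_{ij})$ has spectral radius at most $L$. On the same set, $\nabla^2U$ is $L'$-Lipschitz.
- **(A3) Finite budget.** With probability at least $1-\delta/10$, the field $h$ is *admissible*. This means that the output $\mu_0$ of sweep $0$ at field $h$ satisfies $F_h(\mu)\ge F_h(\mu_0)-B+|m|^2/B$ for every product measure $\mu$ with mean $m$.

None of these constants has to be small. After rescaling, the assumptions hold for every model with bounded statistics (Lemma 6).

Write $\Delta m_t=m_t-m_{t-1}$, and likewise $\Delta\theta_t$. By (A1), $a$ is $1$-Lipschitz and $C$ is $2$-Lipschitz. Since the relative entropy between tilts is a Bregman divergence of the convex, $1$-smooth function $A$,

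$$|a(\theta')-a(\theta)|^2\le 2\,\mathrm{KL}(\rho_{\theta'}\|\rho_\theta). \tag{2}$$

Updating a block lowers the objective by the relative entropy of the old factor with respect to the new one. For $t\ge1$, the gain of sweep $t$ is thus

$$G_t:=F_{h_t}(\mu_{t-1})-F_{h_t}(\mu_t)=\mathrm{KL}(\mu_{t-1}\|\mu_t)\ge\tfrac12|\Delta m_t|^2. \tag{3}$$

Fixed points are the zeros of the residual $g_h(\theta)=\theta-h+\nabla U(a(\theta))$. The triangular parts of the nonnegative matrix $(L_{ij})$ have norm at most $L$, so (1) gives

$$|g_{h_t}(\theta_t)|\le L|\Delta m_t|. \tag{4}$$

**Definition (Stability).** The *stability* of $\theta$ is $\gamma(\theta)=\lambda_{\min}(H(\theta))$, where

$$H(\theta)=I+C(\theta)^{1/2}\,\nabla^2U(a(\theta))\,C(\theta)^{1/2}.$$

### 2.1 Exponential convergence for arbitrary interactions

The *warm-up* with parameters $N$ and $\eta$ is as follows.

1. Draw $\tau$ uniformly from $\{1,\dots,N\}$, and draw $\xi_1,\dots,\xi_\tau$ independently and uniformly from $\{\pm1\}^D$.
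2. For $t=0,\dots,\tau$, run sweep $t$ at the field $h_t=h-\eta(\xi_{t+1}+\dots+\xi_\tau)$.

Since $h_\tau=h$, we then continue with ordinary CAVI for $\pi_h$. The algorithm uses only $h$, and does not need to know which part of it is noise.

**Theorem 1.** *Assume (A1)–(A3) and let $h$ be $\sigma$-smooth. Set*

$$S=\Big\lceil \frac{10^4L^4BD}{\sigma^2\delta^3}\Big\rceil,\qquad \gamma=\frac1{16S},\qquad N\ge10^{12}(LL')^2DS^8,\qquad \eta=\frac{\sigma\delta}{4\sqrt{ND}} .$$

*With probability at least $1-\delta$ over the field and the warm-up, there is a CAVI fixed point $\mu_\star$ for $\pi_h$, which is a strict local minimiser of $F_h$, such that for all $k\ge0$:*

- *after $k$ further sequential sweeps, $\mathrm{KL}(\mu_{\tau+k}\|\mu_\star)\le\big(1+\frac{\gamma}{2L^2}\big)^{-k}$;*
- *after $k$ random-scan updates instead, $\mathbb E\,\mathrm{KL}(\mu_{\tau+k}\|\mu_\star)\le\big(1-\frac{\gamma}{5M}\big)^{k}$.*

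The proof uses two lemmas. The first says that a stable point with a small residual lies in a basin of contraction.

**Lemma 2.** *Assume (A1) and (A2). Suppose that $\gamma(\theta_0)\ge\gamma$ for some $\gamma\in(0,1]$, and that $\varepsilon:=|g_h(\theta_0)|\le\gamma^2/(400LL'\sqrt M)$. Then the conclusions of Theorem 1 hold for ordinary CAVI started at $\rho_{\theta_0}$.*

*Proof.* Put $r=\gamma/(40L')$ and $C=C(\theta_0)$. Take $\theta,\theta'$ in the closed ball $\mathcal B$ of radius $r$ about $\theta_0$, with tilts $\mu,\mu'$ and means $m,m'$. Then

$$F_h(\mu')-F_h(\mu)=g_h(\theta)\cdot(m'-m)+\mathrm{KL}(\mu'\|\mu)+\big[U(m')-U(m)-\nabla U(m)\cdot(m'-m)\big].$$

By (A1), $m'-m=C^{1/2}z$ for some $z$ with $|z|\le e^{2r}|C^{1/2}(\theta'-\theta)|$, and

$$\mathrm{KL}(\mu'\|\mu)\ge\tfrac12e^{-2r}|C^{1/2}(\theta'-\theta)|^2\ge\tfrac12e^{-6r}|z|^2 . \tag{5}$$

By (A2) and the stability of $\theta_0$, the square bracket is at least $-\frac12(1-\gamma+L'r)|z|^2$. Our choice of $r$ gives $e^{6r}(1-\gamma+L'r)\le1-\gamma/2$. Hence

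$$F_h(\mu')-F_h(\mu)\ge g_h(\theta)\cdot(m'-m)+\tfrac\gamma2\mathrm{KL}(\mu'\|\mu). \tag{6}$$

We show by induction that block updates, in any order, stay in $\mathcal B$. Suppose that the current parameter is in $\mathcal B$. Its objective is at most the initial one, so (6) based at $\theta_0$, together with (2), gives $|m-m_0|\le4\varepsilon/\gamma$. The next updated block then satisfies

$$|\theta^i-\theta^i_0|\le\varepsilon+4L\varepsilon/\gamma\le5L\varepsilon/\gamma.$$

All earlier updates obey the same bound. The new parameter is therefore within $5L\sqrt M\varepsilon/\gamma\le r/2$ of $\theta_0$, which closes the induction.

Along sequential CAVI the gains tend to zero. By (3) and (4), any limit point $\theta_\star$ has zero residual. Set $\mu_\star=\rho_{\theta_\star}$ and $\mathcal E(\mu)=F_h(\mu)-F_h(\mu_\star)$. Applying (6) in both directions, and using (2), gives

$$\tfrac\gamma2\mathrm{KL}(\rho_\theta\|\mu_\star)\le\mathcal E(\rho_\theta)\le|g_h(\theta)|^2/\gamma,\qquad\theta\in\mathcal B. \tag{7}$$

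Any product measure $\mu$ with finite objective and mean close enough to $a(\theta_\star)$ has mean $a(\theta)$ for some $\theta\in\mathcal B$. It then satisfies $F_h(\mu)=F_h(\rho_\theta)+\mathrm{KL}(\mu\|\rho_\theta)$. So $\mu_\star$ is a strict local minimiser.

For sequential CAVI, (3), (4) and (7) yield

$$\mathcal E(\mu_k)\le\frac{2L^2}{\gamma}\big(\mathcal E(\mu_{k-1})-\mathcal E(\mu_k)\big).$$

For random scan, (5) and (6) give $\mathcal E(\rho_\theta)\le\frac{3}{2\gamma}|C^{1/2}g_h(\theta)|^2$. Updating block $i$ changes $\theta^i$ by $-g^i_h(\theta)$, so by (5) it gains at least $\frac13|C_i^{1/2}g_h^i(\theta)|^2$. The expected gain is therefore at least $\gamma\mathcal E/(5M)$. Both rates now follow from (7), since $2\varepsilon^2/\gamma^2\le1$. ∎

The second lemma is the central step. It deduces stability from the fact that the iterates move little while the field diffuses.

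Fix $h_0$ and consider the *forward process*: run (1) with $h_t=h_{t-1}+\eta\xi_t$, for independent uniform sign vectors $\xi_t$. Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. For integers $S,t\ge1$, put

$$R_t^2=2SD\eta^2+\sum_{s=t}^{t+2S}|\Delta m_s|^2 .$$

**Lemma 3.** *Assume (A1), (A2) and $\eta\le1/(18L'DS^{7/2})$. On the event*

$$\mathbb E[R_t^2\mid\mathcal F_t]\le \frac{S^2\eta^2}{24L^4},$$

*we have $\gamma(\theta_t)\ge1/(16S)$.*

*Proof.* Condition on $\mathcal F_t$, relabel this time as $0$, and write $R=R_0$. Let $C=C(\theta_0)$ and $K=\nabla^2U(m_0)$. The diagonal blocks of $K$ vanish, so $K=K_<+K_>$, where $K_<$ is strictly block lower triangular and $K_>=K_<^\top$. With $P=C^{1/2}K_<C^{1/2}$,

$$H:=H(\theta_0)=I+P+P^\top.$$

Let $\lambda=\lambda_{\min}(H)$, which may be negative, and let $u$ be a corresponding unit eigenvector.

*Step 1: linearisation.* Subtracting consecutive sweeps gives $|\Delta\theta_t|\le\eta\sqrt D+L|\Delta m_t|+L|\Delta m_{t-1}|$. Consequently

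$$\sum_{t=1}^{2S}|\Delta\theta_t|^2\le6L^2R^2,\qquad |\theta_t-\theta_0|\le4L\sqrt S R,\qquad |m_t-m_0|\le\sqrt{2S}\,R. \tag{8}$$

The last two bounds hold for $0\le t\le2S$, and the last also holds for $t=-1$.

In (1), $\nabla_iU$ is evaluated at the point $(m_t^{\le i},m_{t-1}^{>i})$. This point lies within $2\sqrt SR$ of $m_0$, and moves by at most $R$ per sweep. Since $\nabla^2U$ and $C(\cdot)$ are Lipschitz, for $1\le t\le2S$ we obtain

$$\begin{aligned}|\Delta\theta_t-\eta\xi_t+K_<\Delta m_t+K_>\Delta m_{t-1}|&\le2L'\sqrt{MS}\,R^2,\\ |\Delta m_t-C\Delta\theta_t|&\le24L^2\sqrt S\,R^2 .\end{aligned} \tag{9}$$

*Step 2: the response to one step of the walk.* Let $v=-K_>C^{1/2}u$, so that $|v|\le L$ and $C^{1/2}v=-P^\top u$. For $1\le j\le S$, define

$$z^j_{-1}=u,\qquad z^j_s=\eta^{-1}\,\mathbb E\big[(v\cdot\xi_j)\,C^{1/2}\Delta\theta_{j+s}\big],\quad 0\le s<S.$$

Multiply the vectors in (9), at time $t=j+s$, by $(v\cdot\xi_j)/\eta$, and take expectations. We have $|v\cdot\xi_j|\le L\sqrt D$, and

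$$\mathbb E[(v\cdot\xi_j)\xi_{j+s}]=v\,\mathbf 1_{s=0},\qquad \mathbb E[(v\cdot\xi_j)\Delta m_{j-1}]=0.$$

The choice of $v$ makes the case $s=0$ take the same form as the others. For $0\le s<S$,

$$(I+P)z_s^j+P^\top z^j_{s-1}=e_s^j, \tag{10}$$

where

$$|e^j_s|\le(2L'\sqrt M+48L^3)\sqrt S\cdot\frac{L\sqrt D\,\mathbb ER^2}{\eta}\le3L'DS^{5/2}\eta\le\frac1{6S}.$$

Thus each sequence $z^j$ is an approximate Gauss–Seidel orbit for $H$, started at $u$.

*Step 3: one of these orbits shrinks.* The random variables $v\cdot\xi_j$ are orthogonal, with second moment $|v|^2$. Apply Bessel's inequality at each time $t$, and then (8):

$$\sum_{j=1}^S\sum_{s=0}^{S-1}|z_s^j|^2\le\frac{|v|^2}{\eta^2}\sum_{t=1}^{2S}\mathbb E|\Delta\theta_t|^2\le\frac{6L^4\,\mathbb ER^2}{\eta^2}\le\frac{S^2}4 .$$

Hence $|z^j_\ell|\le1/2$ for some $j$ and some $\ell<S$. Fix them and drop the superscript.

*Step 4: shrinking forces stability.* Put $w_s=z_s-z_{s-1}$. Equation (10) reads $Hz_s=P^\top w_s+e_s$. We obtain a perturbed form of the classical energy identity for Gauss–Seidel:

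$$z_{s-1}^\top Hz_{s-1}-z_s^\top Hz_s=|w_s|^2-2w_s\cdot e_s\ge\tfrac12|w_s|^2-2|e_s|^2 .$$

Sum this over $0\le s\le\ell$. We have $z_\ell^\top Hz_\ell\ge\lambda|z_\ell|^2$ and $\sum_s|w_s|^2\ge|z_\ell-u|^2/S\ge1/(4S)$. Therefore

$$\lambda\,(1-|z_\ell|^2)\ge\frac1{8S}-\frac1{18S}\ge\frac1{16S}.$$

Since $0<1-|z_\ell|^2\le1$, the claim follows. ∎

*Proof of Theorem 1.* First consider the forward process with an admissible $h_0$. The objective is linear in the field, so

$$F_{h_t}(\mu_t)-F_{h_{t-1}}(\mu_{t-1})=-G_t-\eta\,\xi_t\cdot m_{t-1}.$$

The last term has mean zero. By admissibility, every product measure $\mu$ satisfies

$$F_{h_{2N}}(\mu)\ge F_{h_0}(\mu_0)-B-\tfrac B4|h_{2N}-h_0|^2,$$

and $\mathbb E|h_{2N}-h_0|^2=2ND\eta^2\le1$. Summing over time and using (3) gives the energy balance

$$\sum_{t=1}^{2N}\mathbb E|\Delta m_t|^2\le2\sum_{t=1}^{2N}\mathbb EG_t\le4B. \tag{11}$$

Let $\tau$ be independent and uniform on $\{1,\dots,N\}$. Since $2S\le N$,

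$$\mathbb ER_\tau^2\le2SD\eta^2+\frac{12SB}{N}\le\frac{194\,BD}{\sigma^2\delta^2}\,S\eta^2 .$$

By Markov's inequality and the choice of $S$, the event in Lemma 3 holds at time $\tau$ with probability at least $1-\delta/2$. The choice of $N$ gives $\eta\le10^{-6}/(LL'DS^4)$, so Lemma 3 applies. Moreover, $\Delta m_\tau$ is known at time $\tau$, so the same event bounds it. Using (4), on this event we have

$$\gamma(\theta_\tau)\ge\gamma,\qquad|g_{h_\tau}(\theta_\tau)|\le S\eta\le\frac{\gamma^2}{400LL'\sqrt M}. \tag{12}$$

Now give $h_0$ the law of $h$, independently of $(\tau,\xi)$. By (A3), the event (12) has probability at least $1-\delta/2-\delta/10$.

The actual warm-up follows the same recursion, but with $h_0=h-\eta\sum_{j\le\tau}\xi_j$. Condition on $(\tau,\xi)$ and use $\sigma$-smoothness. The two joint laws of $(h_0,\tau,\xi_1,\dots,\xi_\tau)$ differ in total variation by at most

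$$\frac\eta\sigma\,\mathbb E\Big|\sum_{j\le\tau}\xi_j\Big|\le\frac{\eta\sqrt{ND}}\sigma=\frac\delta4 .$$

The event (12) is determined by these variables. It therefore holds for the actual warm-up with probability at least $1-\delta$. There $h_\tau=h$, and Lemma 2 completes the proof. ∎

**Remark 1 (Other distances).** Pinsker's inequality turns the conclusion into convergence in total variation. Convergence in Wasserstein distance follows whenever the state space is bounded or $\mu_\star$ satisfies a transportation-entropy inequality.

**Remark 2 (Spectral independence).** At a stable fixed point, the derivative of the mean with respect to the field is $C^{1/2}H^{-1}C^{1/2}$. This is the linear response covariance of Giordano, Broderick and Jordan (2018), and it is at most $C/\gamma(\theta_\star)$. Stability is thus a mean-field counterpart of spectral independence (Anari, Liu and Oveis Gharan, 2020). Caprio, Corenflos and Power ask for an extension of that theory to variational inference. Here the property is not a hypothesis: the algorithm finds a point where it holds with a polynomial constant.

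### 2.2 Attractive models

Call the model *attractive* if every $d_i=1$ and $\partial_i\partial_jU\le0$ on the convex hull of the range of $T$. Monotonicity then replaces the random walk.

**Theorem 4.** *Assume (A1)–(A3), let $h$ be $\sigma$-smooth, and let the model be attractive. Put $\gamma=\sigma\delta^2/(3200LMB)$. There is an $N$, polynomial in $M,L,L',B,1/\sigma$ and $1/\delta$, with the following property. With probability at least $1-\delta$, ordinary sequential CAVI satisfies*

$$\mathrm{KL}(\mu_{N+k}\|\mu_\star)\le\Big(1+\frac{\gamma}{2L^2}\Big)^{-k}\quad\text{for all }k\ge0,$$

*where $\mu_\star$ is a fixed point and a strict local minimiser.*

*Proof.* Let $s$ be uniform on $[0,s_0]$, where $s_0=\sigma\delta/(10\sqrt M)$. We analyse CAVI at $h'=h+s\mathbf 1$, whose law is within $\delta/10$ of that of $h$. Except with probability $\delta/2$, the fields $h$, $h'$ and $h+s_0\mathbf 1$ are all admissible. At an admissible field, $|m_t|\le B$ and $\sum_{t\ge1}|\Delta m_t|^2\le2B$.

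Let $\chi_t=\partial_s m_t(h+s\mathbf 1)$, with $\chi_{-1}=0$. Differentiating (1) gives

$$\chi_t^i=C_i(\theta^i_t)\Big(1-\sum_{j<i}\partial_i\partial_jU\,\chi_t^j-\sum_{j>i}\partial_i\partial_jU\,\chi^j_{t-1}\Big). \tag{13}$$

By induction, all entries of $\chi_t$ are nonnegative. When both endpoint fields are admissible, integrating in $s$ therefore gives $\mathbb E_s|\chi_t|_1\le2B\sqrt M/s_0$ for every $t$.

Set $X=200MB/(\sigma\delta^2)$ and $S=\lceil2LX\rceil$, and let $\tau$ be uniform on $\{1,\dots,N\}$. By Markov's inequality, outside a further event of probability $3\delta/10$,

$$\sum_{t=\tau}^{\tau+S}|\chi_t|\le2SX,\qquad|\chi_{\tau+S}|\le X,\qquad R^2:=\sum_{t=\tau}^{\tau+2S}|\Delta m_t|^2\le\frac{60SB}{\delta N}.$$

Let $C=C(\theta_\tau)$, $J=-\nabla^2U(m_\tau)$ and $\bar\chi=\sum_{t=\tau+1}^{\tau+S}\chi_t$. The bounds (8), with $\eta=0$, let us freeze the coefficients of (13) at time $\tau$. Summing over the window gives

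$$\bar\chi=C\big(S\mathbf 1+J\bar\chi+J_>(\chi_\tau-\chi_{\tau+S})\big)+e, \tag{14}$$

where $|e|$ is at most $R$ times a polynomial in $M,L,L',S$ and $X$. A polynomial choice of $N$ thus ensures both $L|e|\le S/8$ and the residual condition of Lemma 2.

Write $\gamma(\theta_\tau)=1-\varrho$, where $\varrho$ is the largest eigenvalue of the nonnegative matrix $C^{1/2}JC^{1/2}$. If $\varrho<1/2$, then $\gamma(\theta_\tau)\ge\gamma$. Otherwise, the Perron–Frobenius theorem gives a nonnegative unit vector $q$ with $CJq=\varrho q$. The inner product of (14) with $p=Jq$ yields

$$(1-\varrho)\,p\cdot\bar\chi\ge\varrho\,(S-LX)-L|e|\ge S/8 .$$

Since $0\le p\cdot\bar\chi\le2LSX$, we get $1-\varrho\ge1/(16LX)=\gamma$. Lemma 2 gives the conclusion for $h'$ with probability at least $1-4\delta/5$, and hence for $h$ with probability at least $1-\delta$. ∎

### 2.3 Ordinary CAVI can be exponentially slow

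Without the warm-up, a model can use the CAVI updates to measure the noise in its own field, and then cancel it. The measuring device below is the β-encoder of Daubechies et al. (2006).

**Theorem 5.** *There are models with $|T_i|\le1$, $D=O(n)$ and $L,L',B$ polynomial in $n$, together with fixed initialisations, for which the following holds. If $h\sim\mathcal N(0,I_D)$, then with probability tending to one, ordinary sequential CAVI satisfies*

$$\mathsf{TV}(\mu_{2^n},\mu_{2^{n+1}})\ge1/3 .$$

*Proof.* *The model.* Put $Q=4n+2$ and $\beta=25/16$. The real blocks $x,y,v_1,\dots,v_Q$ have standard Gaussian base measures conditioned on $[-n,n]$. Their statistics are their values divided by $n$. The blocks $w_1,\dots,w_{2Q}$ are uniform on $\{\varnothing,+1,-1\}$, with indicator statistics.

A word $w$ is *valid of depth $j$* if exactly its first $j$ letters differ from $\varnothing$, and $w_{2k}=w_{2k-1}$ whenever $2k\le j$. Write $d_k=w_{2k-1}$. The energy $U\circ T$ is

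$$\begin{cases}n^6&\text{if }w\text{ is not valid},\\ -jn^6-n^5d_k\,(y+v_k)&\text{at depth }j=2k-1,\\ -jn^6-J_k\,xy-c_k\,y&\text{at depth }j=2k.\end{cases}$$

The coefficients are as follows.

| $k$ | $J_k$ | $c_k$ |
|---|---|---|
| $0$ and $2n+1$ | $0$ | $0$ |
| $1,\dots,2n$ | $5/4$ | $-d_k$ |
| $2n+2,\dots,4n+1$ | $-5/4$ | $-d_k$ |
| $Q$ | $1$ | $2^{-n}-(81u_+-9u_-)/200$ |

Here $u_+=\sum_{k=1}^{2n}\beta^{-k}d_k$ and $u_-=\sum_{k=1}^{2n}\beta^{-k}d_{2n+1+k}$. The energy is affine in each real block, with polynomially bounded coefficients. The constants $L,L',B$ are therefore polynomial (see Section 2.4).

Each sweep visits $x,y,v_1,\dots,v_Q$, and then the pairs $(w_{2k-1},w_{2k})$ in decreasing order of $k$. Start from the empty word, with the real blocks at their base measures.

*An idealised run.* Ignore the truncation, and replace each letter update by its mode. Let $a,b,\bar v_k$ be the fields on $x,y,v_k$ divided by $n$, and let $y_k$ be the mean of $y$ after sweep $k$. With probability tending to one, every coordinate of $h$ is at most $n/100$ in absolute value.

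For $k<Q$, sweep $k$ starts at depth $2k$. Updating $x$ and then $y$ gives

$$y_k=J_k^2\,y_{k-1}+J_k\,a+b+c_k . \tag{15}$$

The terms of order $n^6$ force the word to stay valid and to grow whenever it can. Because of the scan order, exactly one pair is written in the sweep. Its value is $d_{k+1}=\operatorname{sign}(y_k+\bar v_{k+1})$, provided that $|y_k+\bar v_{k+1}|\ge n^{-3}$.

In the recursion defined by this sign rule, $\bar v_{k+1}\sim\mathcal N(0,n^{-2})$ is independent of $y_k$. The proviso therefore holds for all $k<Q$ with probability $1-O(1/n)$.

Induction in (15) shows that $|y_k|\le1.2$ for $k<Q$. Each of the two rounds begins at $y=b$ and then iterates $y\mapsto\beta y+b\pm\frac54a-d$. Unrolling this recursion and dividing by $\beta^{2n}$ gives

$$u_\pm=b+\frac{b\pm5a/4}{\beta-1}+O(\beta^{-2n})=\frac{25b\pm20a}9+O(\beta^{-2n}).$$

Since $\beta^2>2$, it follows that $a+b+c_Q=(1+o(1))2^{-n}$. From sweep $Q$ onwards the word is frozen, and (15) holds with $J_Q=1$. The mean of $y$ then increases by $(1+o(1))2^{-n}$ per sweep. Between sweeps $2^n$ and $2^{n+1}$ it moves by $1+o(1)$, and all real means remain in $[-5,5]$.

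*The true run.* We compare the two runs by induction over the updates. Suppose that the real means are within $n^{-4}$ of their ideal values, and that each letter differs from its ideal value with probability at most $e^{-n^2/3}$. Then the next ideal letter wins by an energy margin of at least $n^2$, which preserves the bound on the letters.

The truncation and the errors in the letters perturb each real update by at most $e^{-n^2/4}$. By (15), errors grow by a factor of at most $\beta$ in each of the first $Q$ sweeps, and are not amplified afterwards. Up to sweep $2^{n+1}$, their total is $e^{O(n)}e^{-n^2/4}<n^{-4}$. This closes the induction.

Finally, two unit-variance Gaussians whose means differ by one are more than $0.38$ apart in total variation. ∎

Theorem 1 applies to these same models and initialisations. The warm-up therefore gives a superpolynomial speed-up.

### 2.4 On the assumptions

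**Lemma 6.**

- *If $|T_i|\le1$ for all $i$, then (A1) holds, and every field is admissible with $B=(M+1)\operatorname{osc}U+\sqrt M$. The oscillation is taken over the convex hull of the range of $T$.*
- *Suppose that the law of $T_i$ is a bounded perturbation of a strongly log-concave measure. Then block $i$ satisfies (A1) after $T_i$ is rescaled by a constant that depends only on the convexity and the size of the perturbation.*

*Proof.* In the first case, the density ratio of two tilts of block $i$ is at most $e^{2|\theta^i-\theta'^i|}$. This bounds the ratio of their variances and gives (A1). Next,

$$F_h(\mu)+A(h)=\mathrm{KL}(\mu\|\rho_h)+U(m).$$

After one sweep, each factor has log-density at most $\operatorname{osc}U$ with respect to the corresponding factor of $\rho_h$. Hence $F_h(\mu_0)-\inf F_h\le(M+1)\operatorname{osc}U$. Also $|m|^2/B\le\sqrt M$.

In the second case, every tilt has a uniformly bounded density ratio to a strongly log-concave measure. So $C$ is uniformly bounded. The centred $L^4$ and $L^2$ norms of linear functions are uniformly comparable, because they are for log-concave measures. Cauchy–Schwarz then gives $|\nabla^3A[u,u,w]|\le c\,|w|\,u^\top Cu$. Rescaling makes $C\preceq I$ and $c\le2$, and integration along segments gives (A1). ∎

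Consider an energy $f$ on a finite product space, with indicator statistics. The partial derivatives of its multi-affine extension $U$ are conditional expectations of $f$. Thus $L,L',B$ are polynomial in $D$ and $\max|f|$, and Theorem 1 covers every discrete model with polynomially bounded energy.

**Remark 3 (The rate cannot be dimension-free).** Take two Ising spins with coupling one and field $h$. At any fixed point, $s=\max_i|m^i|$ satisfies $\operatorname{artanh}s\le s+|h|_\infty$. Its stability is therefore at most $s^2\le(3|h|_\infty)^{2/3}$. Among $M/2$ independent copies with standard Gaussian fields, some copy has $|h|_\infty=O(M^{-1/2})$ in probability. Every fixed point of the product then has stability $O(M^{-1/3})$.

## 3 Applications to statistical physics and Bayesian models

In this section, CAVI *converges in polynomial time* if the following holds with probability $1-\delta$. For every $\varepsilon\in(0,1/2)$, it comes within relative entropy $\varepsilon$ of a strict local optimum in $\mathrm{poly}\cdot\log(1/\varepsilon)$ sweeps. The polynomial is in the dimensions, the sizes of the coefficients, $1/\sigma$ and $1/\delta$.

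### 3.1 Pairwise Markov Random Fields

**Ising model.** Give $x\in\{\pm1\}^M$ an Ising prior with arbitrary couplings $J_{ij}$. Observe $y=x^\circ+s\zeta$, where $\zeta\sim\mathcal N(0,I)$ and the signal $x^\circ$ is arbitrary. The posterior field contains the term $y/s^2$, so it is $\min(1,1/s)$-smooth. Lemma 6 and Theorems 1 and 4 give the following.

**Proposition 7.** *For every coupling matrix and every signal, CAVI with warm-up converges in polynomial time on the unperturbed posterior. For a ferromagnetic prior, ordinary CAVI does so.*

By comparison, the criterion of Caprio, Corenflos and Power requires $(|J_{ij}|)$ to have spectral radius below one.

**Ginzburg–Landau model.** Take real spins on a graph of bounded degree, in a Gaussian random field. Let the site potential be $\frac g4x^4-\frac r2x^2$ and the interaction be $\frac J2(x_i-x_j)^2$. The earlier guarantee requires $J$ to be small.

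**Proposition 8.** *For all fixed $g,r,J>0$, ordinary CAVI started from the base measure converges in polynomial time.*

*Proof.* Absorb the single-site terms other than the field into $\rho^i$. The model is attractive, and $U$ is quadratic, so (A2) holds. Lemma 6 gives (A1). The quartic tails give $\mathrm{KL}(\mu^i\|\rho^i)\ge c|m^i|^4-c'$, and hence

$$F_h(\mu)\ge|m|^2-c''(M+|h|^2).$$

Since $F_h(\mu_0)\le F_h(\rho)=0$, (A3) holds with a polynomial $B$. Apply Theorem 4. ∎

### 3.2 Bayesian regression and Gaussian mixtures

**Regression.** Consider linear regression with noise variance $s^2$ and a design $X$ of full column rank. Give the coefficients any product prior on $[-1,1]^p$, such as a spike-and-slab prior. The field $X^\top y/s^2$ is $\sigma$-smooth with $\sigma=\min(1,\sigma_{\min}(X)/s)$, whatever the true mean of $y$. By Theorem 1, CAVI with warm-up converges in polynomial time on the unperturbed posterior. No incoherence or sparsity condition is needed.

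**Gaussian mixtures.** Consider a two-component mixture with means $\pm\beta$ and a Gaussian prior on $\beta$. The labels are bounded, the block $\beta$ is Gaussian, and $U$ is bilinear. After $\beta$ is standardised, (A1) and (A2) hold. The Gaussian block contributes at least $|m^\beta|^2/2$ to the objective, while $U$ grows only linearly in $m^\beta$, which gives (A3).

Fix any data set, and add independent Gaussian noise to the prior mean of $\beta$ and to the prior log-odds of each label. Theorem 1 then gives convergence in polynomial time on both sides of the posterior phase transition described by Caprio, Corenflos and Power, from any fixed initialisation.

## 4 Discussion

Once the field contains noise, the strength of the interactions enters the cost of CAVI only polynomially. The remaining obstacle is that a trajectory can become correlated with that noise. Theorem 5 exploits this correlation, and the warm-up removes it.

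The results have four limitations. The optimum found is local. The exponents in the length of the warm-up are large, and are not tuning advice. We treat finite-dimensional sufficient statistics, and we exclude parallel CAVI, which can diverge on Gaussian targets at every field. Finally, Theorem 5 uses interactions of high order, so the smoothed complexity of ordinary CAVI on frustrated pairwise models remains open.

## A Local search at zero temperature

At zero temperature CAVI becomes discrete local search, and the energy balance takes a particularly simple form.

Let $\mathcal S\subseteq\{0,1\}^D$, and give each $x\in\mathcal S$ a set of neighbours in $\mathcal S\setminus\{x\}$. We seek a local maximiser of $h\cdot x$. Start from a fixed $x_0$ and use the fields $h_t$ of the warm-up. At each step $t\ge1$, move to the best neighbour under $h_t$ if it is an improvement.

**Proposition 9.** *Let $h$ be $\sigma$-smooth with $\mathbb E|h|_1\le B$. Take*

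$$N\ge\frac{256\,D(B+\sqrt D)^2}{\sigma^2\delta^4},\qquad\eta=\frac{\sigma\delta}{4\sqrt{ND}}.$$

*Then $x_\tau$ is a strict local maximiser for $h$ with probability at least $1-\delta$.*

*Proof.* As in Theorem 1, we may pass to the forward process at a cost of $\delta/4$ in probability. Let $G_t=h_t\cdot(x_t-x_{t-1})\ge0$. Since $\xi_t\cdot x_{t-1}$ has mean zero,

$$\sum_{t=1}^{N+1}\mathbb EG_t=\mathbb E[h_{N+1}\cdot x_{N+1}-h_0\cdot x_0]\le B+\sqrt D .$$

Suppose that $x_t$ has a neighbour $y$ with $h_t\cdot(y-x_t)\ge0$. Then $G_{t+1}\ge\eta\,(\xi_{t+1}\cdot(y-x_t))_+$, which has conditional mean at least $\eta/2$. The probability that such a neighbour exists at time $\tau$ is therefore at most $2(B+\sqrt D)/(\eta N)\le\delta/2$. ∎

For example, this finds a locally maximal cut in polynomial time on any graph whose polynomially bounded edge weights are perturbed by Gaussian noise. It says nothing about the usual flip dynamics with fixed weights, studied by Etscheid and Röglin (2017) and Angel et al. (2017). It is closer to a local-search counterpart of the theorem of Beier and Vöcking (2006) on global optimisation.
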